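# Strategy Synthesis for Partially-known Switched Systems with Bounded Noise Can Require Triply Exponential Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Data-driven synthesis for a partially-known switched stochastic system returns a strategy for an LTL$_f$ formula, together with a bound on its distance from optimality. We show how much data a nontrivial bound can require. We construct one planar system with seven modes, continuous piecewise-affine known dynamics, polygonal regions, and truncated Gaussian noise. Its unknown dynamics range over a small ball in a reproducing kernel Hilbert space, such as that of the squared exponential kernel. For one family of unbounded-horizon formulas, every sound method needs a number of samples exponential in the size of the deterministic automaton. For another family, it needs a number triply exponential in the number of distinct subformulas. The bounds hold at every true dynamics in the ball and allow adaptive sampling. For these formulas, they are tight up to a constant factor in the exponent. In contrast, a fixed finite model with known support needs only polynomially many samples in the size of the automaton. The proof shows that a controller that waits for extreme noise values is exposed to a deterministic chaotic orbit, which the noise does not smooth out.

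## 1 Introduction

Formal synthesis for stochastic systems increasingly relies on learned models. Jackson, Laurenti, Frew, and Lahijanian [1] study switched systems whose dynamics are the sum of a known map, an unknown map in a *reproducing kernel Hilbert space* (RKHS), and sub-Gaussian noise. The specification is a formula of *linear temporal logic over finite traces* (LTL$_f$) [2]. Their framework combines Gaussian process regression with an interval Markov decision process (MDP), and returns a strategy with a bound $\varepsilon$ on its loss against the optimum. In their experiments, which use truncated Gaussian noise, $\varepsilon$ is trivial at many states, and more data is suggested as one remedy. This raises the question of *how much data any method needs before its error bound says something.*

Later work gives asymptotic guarantees for abstractions of known and unknown systems [3, 4, 5]. Quantitative bounds are best understood for finite MDPs, where learning is polynomial in the size of the automaton given a bound on a mixing or recurrence time [6, 7]. If the support of the transitions is known, the perturbation bounds of Solan [8] and Chatterjee [9] remove the need for such a time. A fixed finite MDP with known support therefore needs at most doubly exponentially many samples in the size of the formula.

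On the negative side, unbounded-horizon objectives admit no sample bound that is uniform over all finite MDPs [10, 11, 12]. These results are the closest to ours. Their hard instances have a transition probability that tends to zero, so they leave open that the difficulty is confined to exceptional systems. For continuous systems, one might expect full-dimensional noise to erase fine detail, as it does for the computation of invariant measures [13]. A typical system would then behave like a finite MDP.

This work shows that the expectation fails for bounded noise. We give one system of the form considered in [1], with the noise used in its experiments, and a small RKHS ball $\mathcal B$ of unknown dynamics. For **every** true dynamics in $\mathcal B$ and every initial state, certifying $\varepsilon<0.99$ takes

- $2^{\Theta(j)}$ samples for a formula whose automaton has $O(j)$ states (Theorem 2), and
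- at least $2^{2^{2^k}}$ samples for a formula with $O(k)$ distinct subformulas (Theorem 3),

for all large $j$ and $k$. Both bounds exceed the finite-MDP upper bounds by a full exponential. For these formulas the optimal probability equals one throughout $\mathcal B$, and a finite sample yields an exactly optimal strategy with high confidence. The bounds apply to all methods, so no improvement in regression, abstraction, or experiment design avoids them.

The main contribution is the mechanism behind the additional exponential. A controller that may retry indefinitely can succeed through runs in which the noise stays near one corner of its support. We make the right decision depend on the end of one such run, which is chaotic, in a way that survives all small Lipschitz perturbations of the dynamics.

The construction uses several known ideas. Extreme inputs bound the trajectories of monotone systems [14], and boundaries of sets reachable under bounded noise have their own deterministic dynamics [15]. Placing complicated dynamics across the ordered direction goes back to Smale [16]. A change in the number of expanding directions is a known obstruction to shadowing [17]. Checking a long computation at a randomly chosen address is standard in the complexity of probabilistic verification [18]; see [19] for address comparison in LTL$_f$. The last step is Le Cam's two-point method [20].

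## 2 Problem Formulation

Consider the process

$$x_t=f_{u_t}(x_{t-1})+g_{u_t}(x_{t-1})+v_t,\qquad t\ge1, \tag{1}$$

with states in $\mathbb R^2$ and modes in a finite set $U$. The maps $f_u$ are known and the maps $g_u$ are not. The noise vectors are independent, each with law $\mathcal N(0,\sigma^2I)$ conditioned on $[-\sigma,\sigma]^2$, where $\sigma=0.01$.

Let $X$ be a compact set. We write $\|\cdot\|$ for the $\ell^1$ norm and $\|g\|_\infty=\max_u\sup_{x\in X}\|g_u(x)\|$. Given a kernel $\kappa$ with RKHS $\mathcal H_\kappa(X)$, the unknown dynamics lie in

$$\mathcal B=\{g:\ \|g_u^{(i)}\|_\kappa\le B\text{ for all }u\in U,\ i=1,2\}.$$

**Assumption 1.** Let $\eta=10^{-3}$.

(a) There is $L_\kappa>0$ such that every $h\in\mathcal H_\kappa(X)$ has supremum norm and Lipschitz constant at most $L_\kappa\|h\|_\kappa$.

(b) Some $\psi\in\mathcal H_\kappa(X)$ satisfies $1\le\psi\le2$ on $X$.

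(c) $0<B\le\eta/(2L_\kappa)$.

The squared exponential kernel with any length scale satisfies (a) by the reproducing property, and (b) because its RKHS is dense in $C(X)$ [21]. Condition (c) only helps the learner: a method that is sound on a larger ball is sound on $\mathcal B$. For every $g\in\mathcal B$,

$$\|g_u(x)\|\le\eta,\qquad\|g_u(x)-g_u(x')\|\le\eta\|x-x'\|. \tag{2}$$

### 2.1 Specifications

Atomic propositions correspond to closed regions of $X$. Formulas use Boolean connectives and the operators next ($\mathcal X$), until ($\mathcal U$), eventually ($\mathcal F$), and globally ($\mathcal G$), interpreted on finite traces [2]. In particular, $\mathcal X\varphi$ is false at the last position. The size $|\varphi|$ is the number of distinct subformulas. Every formula has a *deterministic finite automaton* (DFA) with $2^{2^{O(|\varphi|)}}$ states.

As in [1], a path satisfies $\varphi$ if some prefix stays in $X$ and has a trace that satisfies $\varphi$. A strategy $\pi$ is a measurable map from finite paths to modes. Fix any initial state $x_0\in X$. Let $p_g^\pi(\varphi)$ be the probability of satisfaction, and let $p_g^*(\varphi)=\sup_\pi p_g^\pi(\varphi)$.

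### 2.2 Sample Complexity

**Definition 1 (Sound Method).** A *method with $m$ samples* chooses $m$ pairs in $X\times U$, possibly adaptively and at random, and observes a fresh successor of each under (1). It then returns a strategy $\pi$ and a number $\varepsilon$. It is *$\delta$-sound* for $\varphi$ if, for every $g\in\mathcal B$, the inequality $p_g^*(\varphi)-p_g^\pi(\varphi)\le\varepsilon$ holds with probability at least $1-\delta$.

Problem 1 of [1] asks for such a pair $(\pi,\varepsilon)$ from a given dataset. Allowing adaptive sampling and $\delta>0$ strengthens our lower bounds.

**Problem 1 (Data for a Nontrivial Bound).** Determine the least number $m(\varphi,g)$ of samples with which some $0.1$-sound method returns $\varepsilon<0.99$ with probability at least $1/2$ when the true dynamics are $g$.

The method in Problem 1 may be tailored to $g$, as long as it remains sound on $\mathcal B$.

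*Overview of the Approach.* The controller must bet on a sign at its first step and then carry out trials. An unstable coordinate decides whether a trial ends too high, which is fatal, too low, which permits a retry, or in between. If a trial is certain not to end too high, it can end in between only under nearly extreme noise. A second coordinate is first contracted, which removes the controller's influence on it, and then stretched chaotically. Its final sign determines which bet can be won. Section 4 analyzes one trial, Section 5 derives the sample bounds, and Section 6 gives the formulas.

## 3 Preliminaries

### 3.1 Coordinates and Order

We use the coordinates $s=x^{(1)}+x^{(2)}$ and $y=x^{(1)}-x^{(2)}$, so that $\|x\|=\max(|s|,|y|)$. Write $x\preceq x'$ if both entries of $x'-x$ are nonnegative. For the difference $x'-x$, this means $\Delta s\ge|\Delta y|$.

The largest noise value is $\bar v=(\sigma,\sigma)$, whose $y$-coordinate is zero. Every noise value has the form

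$$v=\bar v-r\,(\xi,1-\xi),\qquad\xi\in[0,1],\quad 0\le r\le r_{\max}(\xi)\le4\sigma. \tag{3}$$

We call $r=\|\bar v-v\|$ the *deficit* of $v$. The area element is $r\,dr\,d\xi$.

### 3.2 Truncated Gaussian Noise

On its support, the noise density varies by a factor of at most $e$. The two entries of the noise are independent, each with a symmetric unimodal density bounded by $60$. Hence a shift by $z$ changes the noise law by at most $60\|z\|$ in total variation.

**Lemma 1.** The laws of the output of a method with $m$ samples under $g$ and $g'$ differ by at most $60m\|g-g'\|_\infty$ in total variation.

*Proof.* Use the same internal randomness in both executions. While their histories agree, they make the same query, and the answers can be coupled to differ with probability at most $60\|g-g'\|_\infty$. Sum over the queries. ∎

## 4 The Switched System

### 4.1 Modes and Regions

Let $U=\{0,\dots,6\}$, $K=10^4$, and $X=\{|s|\le3,\ -2\le y\le26\}$. Let $\mathrm{sat}$ denote clipping to $[-2,2]$, and let

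$$Z(y)=8\,\mathrm{dist}(y,\tfrac12\mathbb Z)-1.$$

The function $Z$ has slopes $\pm8$. A *lap* is a closed interval between consecutive turning points. Each lap has length $1/4$ and is mapped onto $[-1,1]$. The known dynamics are as follows.

| Mode $u$ | $s$-coordinate of $f_u$ | $y$-coordinate of $f_u$ |
|---|---|---|
| $0$ (idle) | $0$ | $0$ |
| $1,2,3$ (squeeze) | $\mathrm{sat}(Ks)$ | $4u$ |
| $4,5,6$ (stretch) | $\mathrm{sat}(Ks)$ | $4u+Z(y)$ |

The propositions and their regions in $X$ are

$$\mathsf p_u:\ |y-4u|\le\tfrac32,\qquad\mathsf{hi}:\ s\ge1,\qquad\mathsf{lo}:\ s\le-1,\qquad\mathsf{hd}:\ x^{(1)}\ge0,$$

$$\mathsf r^\pm:\ -\tfrac14\le\pm(y-4u)\le\tfrac32\ \text{ for some }u\in U.$$

By (2), the process never leaves $X$. After a step in mode $u$, the proposition $\mathsf p_u$ holds and no other $\mathsf p_{u'}$ does, so the trace records the modes.

We call the value of $\mathsf{hd}$ after an idle step a *coin*. Given the past, a coin shows heads with probability within $60\eta$ of $1/2$, hence in $[1/3,2/3]$.

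### 4.2 The Reference Run

A *schedule* of half-length $j\ge2$ is a word $w\in\{1,2,3\}^j\{4,5,6\}^j$. Fix one and put $N=2j$. A *run* $z_0,\dots,z_N$ results from applying $w$ at a point $z_0\in X$, with noise values $v_1,\dots,v_N$. Let $(s_t,y_t)$ be the coordinates of $z_t$. The run is *high* if $s_N\ge1$. It is a *$\pm$-hit* if

$$|s_N|<1\quad\text{and}\quad\pm(y_N-4w_N)\ge-\tfrac14 .$$

In the rest of this section we replace $\mathrm{sat}(Ks)$ by $Ks$. We extend $g$ to the plane by first clipping $s$ and $y$ to their ranges in $X$, which preserves (2).

This changes none of the events above. The two versions of a run agree up to and including the first time $t$ with $|s_t|>2/K$. In both versions, every later value of $s$ has the sign of $s_t$ and modulus greater than one. The same observation shows that $|s_N|<1$ implies $|s_t|\le2/K$ for all $t<N$.

**Lemma 2.** Let $g\in\mathcal B$, $u\ne0$, and $F_u=f_u+g_u$. If $x\preceq x'$, then $F_u(x)\preceq F_u(x')$, and the difference of the $s$-coordinates grows by a factor of at least $K-1$.

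*Proof.* Here $\|x'-x\|=\Delta s$. The new $s$-difference is at least $(K-\eta)\Delta s$. The new $y$-difference has modulus at most $(8+\eta)\Delta s$. ∎

Consider runs with $y_0=0$ and all noise values equal to $\bar v$. By Lemma 2, $s_N$ is a continuous function of $s_0\in\mathbb R$ that increases with slope at least one. It therefore has a unique zero, and this zero satisfies $|s_0|\le2/K$.

**Definition 2 (Reference Run).** The *reference run* $\bar z_0,\dots,\bar z_N$ of $g$ is the run with noise values $\bar v$, $\bar y_0=0$, and $\bar s_N=0$. Put $Y(g)=\bar y_N-4w_N$.

### 4.3 Outcome Probability Bounds

The next two lemmas show that the side indicated by $Y(g)$ can be hit without risk, whereas the opposite side cannot when $|Y(g)|\ge3/4$. Let $\rho=(2K)^{-N}$.

**Lemma 3.** Let $\hat g\in\mathcal B$ and choose a sign with $\pm Y(\hat g)\ge0$. Let $O$ be the ball of radius $\rho$ around the start of the reference run of $\hat g$. There is $c>0$ such that, for every $g\in\mathcal B$ with $\|g-\hat g\|_\infty\le\rho$, a run of $g$ from any point of $O$ is never high and is a $\pm$-hit with probability at least $c$.

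*Proof.* Suppose all deficits are at most $\rho$. This event has a probability $c>0$ that does not depend on $g$ or the start. The distance $d_t$ to the reference run of $\hat g$ satisfies $d_0\le\rho$ and $d_{t+1}\le(K+1)d_t+2\rho$. Thus $d_N\le(K+3)^N\rho<1/4$, because $N\ge4$, and the run is a $\pm$-hit.

In particular, the run whose noise values all equal $\bar v$ has $s_N<1$. By Lemma 2, it dominates every run from the same start. ∎

**Lemma 4.** Let $g\in\mathcal B$ satisfy $\pm Y(g)\ge3/4$. From every start in $X$,

$$P[\text{the run is a }\mp\text{-hit}]\le P[\text{the run is high}].$$

*Proof.* We first show that a $\mp$-hit requires some deficit to be large. Let $\Delta$ denote differences from the reference run, let $r_t$ be the deficit of $v_t$, and set

$$D_t=|\Delta y_t|-\tfrac1{10}|\Delta s_t|.$$

Put $\lambda_t=0$ for $t\le j$ and $\lambda_t=8$ for $t>j$. By (2) and (3),

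$$|\Delta y_t|\le\lambda_t|\Delta y_{t-1}|+\eta\|\Delta z_{t-1}\|+r_t,\qquad
|\Delta s_t|\ge K|\Delta s_{t-1}|-\eta\|\Delta z_{t-1}\|-r_t.$$

Since $\|\Delta z\|\le|\Delta s|+|\Delta y|$ and $K\ge\lambda_t+13\eta$, these give

$$D_t\le(\lambda_t+2\eta)D_{t-1}+2r_t.$$

We have $D_0\le26$ and $r_N\le0.04$. On the event $|s_N|<1$, it follows that

$$|\Delta y_N|\le0.1+26(18\eta)^j+0.08+2\sum_{i=1}^{N-1}9^ir_{N-i}
\le0.19+2\sum_{i=1}^{N-1}9^ir_{N-i}.$$

A $\mp$-hit has $|\Delta y_N|\ge1/2$. It therefore belongs to one of the events

$$E_i=\{|s_N|<1,\ r_{N-i}\ge\alpha_i\},\qquad\alpha_i=0.1\cdot18^{-i},\quad1\le i<N.$$

Next we compare $E_i$ with the event that the run is high. Fix all noise values except $v_{N-i}$, and fix the direction $\xi$ of $v_{N-i}$ in (3). By Lemma 2, $s_N$ decreases in $r=r_{N-i}$ at rate at least $(K-1)^i$. Hence $I=\{r:|s_N|<1\}$ is an interval of length at most $\beta_i=2(K-1)^{-i}$, and

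$$\beta_i/\alpha_i\le20\cdot500^{-i}\le0.04.$$

If $E_i$ meets this ray, then $r^*=\inf I\ge\alpha_i-\beta_i\ge0.96\,\alpha_i$, and every $r\in[0,r^*)$ gives a high run. By Section 3, the ratio of the probability masses of $I$ and $[0,r^*)$ on the ray is at most

$$e\,\frac{(r^*+\beta_i)^2-(r^*)^2}{(r^*)^2}\le6\,\frac{\beta_i}{\alpha_i}\le120\cdot500^{-i}.$$

Integrating over $\xi$ and the other noise values gives $P[E_i]\le120\cdot500^{-i}P[\text{high}]$. These factors sum to less than one. ∎

### 4.4 Sensitivity to the Unknown Dynamics

Choose $j_0\ge2$ such that $3^{1-j}\|\psi\|_\kappa\le2B\,2^{-j}$ for all $j\ge j_0$. It depends only on $\kappa$ and $B$.

**Lemma 5.** Let $j\ge j_0$. For every $g\in\mathcal B$ there are $g^+,g^-\in\mathcal B$ with

$$\|g^\pm-g\|_\infty\le2\eta\,2^{-j}\qquad\text{and}\qquad\pm Y(g^\pm)\ge\tfrac34.$$

*Proof.* Let $\theta_0=3^{1-j}$. For $\theta\in[0,\theta_0]$, define

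$$g_u^\theta=(1-2^{-j})g_u+\begin{cases}\theta\psi\cdot(\tfrac12,-\tfrac12)&u\in\{1,2,3\},\\0&\text{otherwise.}\end{cases}$$

By the choice of $j_0$, we have $g^\theta\in\mathcal B$, and each component of $g^\theta-g$ has RKHS norm at most $2B\,2^{-j}$. Thus $\|g^\theta-g\|_\infty\le2\eta\,2^{-j}$. The parameter adds $\theta\psi$ to the $y$-coordinate in the squeeze modes and has no other effect.

Let $\bar z_t(\theta)$ be the reference run of $g^\theta$. It is continuous in $\theta$, because $s_N$ is jointly continuous in $(s_0,\theta)$ and has slope at least one in $s_0$. Hence $J_t=\{\bar y_t(\theta):0\le\theta\le\theta_0\}$ is a closed interval.

From time $j$ on, all these runs obey the same dynamics, and they all end at $\bar s_N=0$. Any two of them satisfy

$$|\Delta s_t|\le|\Delta y_t|\qquad(j\le t\le N). \tag{4}$$

Otherwise they would be ordered with $\Delta s_t\ne0$, and Lemma 2 would give $\Delta s_N\ne0$.

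*Squeeze phase.* Let $\Delta z_t=\bar z_t(\theta_0)-\bar z_t(0)$ and $M=\max_{t\le j}\|\Delta z_t\|$. For $t<j$, the dynamics and $1\le\psi\le2$ give

$$\theta_0-\eta M\le\Delta y_{t+1}\le2\theta_0+\eta M,\qquad K|\Delta s_t|\le(1+\eta)M.$$

Together with $\Delta y_0=0$ and (4) at $t=j$, this implies $M\le2\theta_0+\eta M$. Therefore $M\le3\theta_0$ and $|J_j|\ge\Delta y_j\ge\theta_0/2$.

*Stretch phase.* Let $j\le t<N$. If $J_t$ contains no lap, it contains at most one turning point, so $Z$ is affine on a subinterval of at least half its length. Compare the runs through the endpoints of that subinterval. By (2) and (4),

$$|J_{t+1}|\ge(8-\eta)|J_t|/2\ge3|J_t|.$$

If $J_t$ contains a lap, then $J_{t+1}\supseteq4w_{t+1}+[-1+\eta,1-\eta]$, which again contains a lap.

Every closed interval of length at least $1/2$ contains a lap, and $3^{j-1}\theta_0/2=1/2$. Hence $J_{N-1}$ contains a lap. Consequently $Y(g^\theta)$ takes every value in $[-1+\eta,1-\eta]$. ∎

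## 5 Strategy Synthesis

### 5.1 Trials and the Specification

A strategy *bets* $+$ if its first mode is idle, and $-$ otherwise. The second mode will be required to be idle. After that, a *trial* is a maximal sequence of non-idle steps. Its *text* is its word of modes.

Fix $k\ge0$ and put $\ell=4k+14$. A trial is *complete* if it is finite and is followed by $\ell$ idle steps. The first $k$ coins of these steps form its *challenge* $a\in\{0,1\}^k$. The other $3k+14$ coins form its *lottery*.

**Definition 3 (Checker).** A *$k$-bit checker* for a schedule $w$ consists of a formula $\chi$ and sets of finite texts $\mathcal T_a$, $a\in\{0,1\}^k$, with two properties.

1. $\bigcap_a\mathcal T_a=\{w\}$.
2. On any finite path, $\chi$ holds at the first position of a trial that is complete in that path if and only if its text lies in $\mathcal T_a$, where $a$ is its challenge.

A trial *passes* if it is complete, its text lies in $\mathcal T_a$, and its last state does not satisfy $\mathsf{hi}$. Otherwise it *fails*. It *wins for $\pm$* if it passes, its last state satisfies $\neg\mathsf{lo}\wedge\mathsf r^\pm$, and its lottery shows only heads.

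Write $\mathsf i=\mathsf p_0$ and $\mathsf{end}=\neg\mathsf i\wedge\mathcal X\mathsf i$. Define

$$\begin{aligned}
\varphi^\pm={}&\mathsf i\ \wedge\ \mathcal G\big((\mathsf i\wedge\mathcal X\neg\mathsf i)\to\mathcal X\chi\big)\ \wedge\ \mathcal G\Big(\mathsf{end}\to\big(\neg\mathsf{hi}\wedge\textstyle\bigwedge_{t=1}^{\ell}\mathcal X^t\mathsf i\big)\Big)\\
&\wedge\ \mathcal F\Big(\mathsf{end}\wedge\neg\mathsf{lo}\wedge\mathsf r^\pm\wedge\textstyle\bigwedge_{t=k+1}^{\ell}\mathcal X^t\mathsf{hd}\Big),
\end{aligned}$$

$$\varphi=(\mathcal X\mathsf i\wedge\mathcal X^2\varphi^+)\vee(\mathcal X\neg\mathsf i\wedge\mathcal X^2\varphi^-). \tag{5}$$

**Lemma 6.** A path satisfies $\mathcal X^2\varphi^\pm$ if and only if its second mode is idle, some trial wins for $\pm$, and all earlier trials pass.

*Proof.* Given such a trial, the prefix that ends with its lottery satisfies the formula. Conversely, take a satisfying prefix and the trial whose end witnesses the last conjunct. By the third conjunct, this trial and all earlier ones are complete in the prefix and do not end in $\mathsf{hi}$. By the second conjunct, they pass. By the last conjunct, the chosen trial wins. ∎

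### 5.2 Values of the Two Bets

**Lemma 7.** (a) Let $\hat g\in\mathcal B$ and $\pm Y(\hat g)\ge0$. There is a strategy that bets $\pm$ and satisfies $\mathcal X^2\varphi^\pm$ with probability one under every $g\in\mathcal B$ with $\|g-\hat g\|_\infty\le\rho$.

(b) Let $g\in\mathcal B$ and $\pm Y(g)\ge3/4$. Under $g$, every strategy satisfies $\mathcal X^2\varphi^\mp$ with probability at most $0.01$.

*Proof.* (a) Let $O$ and $c$ be as in Lemma 3. After betting, repeat the following: idle for at least $\ell$ steps and until the state is in $O$, then play $w$.

The set $O$ lies in $\{\|x\|\le2/K+\rho\}\subset[-\sigma+\eta,\sigma-\eta]^2$. Each idle step therefore lands in $O$ with probability bounded away from zero, and infinitely many trials occur almost surely. By Lemma 3, every trial passes, and it wins with conditional probability at least $c\,3^{-\ell}$. Lemma 6 gives the claim.

(b) Fix a strategy and condition on the history at the moment it begins a trial. Define three events:

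- $C$: the text is infinite or differs from $w$;
- $H$: the text is $w$ and the run is high;
- $W$: the text is $w$ and the run is a $\mp$-hit.

Consider the run that $w$ would produce with the next $N$ noise values. On $W$, it is a $\mp$-hit. If it is high, then $H$ or $C$ occurs. Lemma 4 therefore gives

$$P[W]\le P[H]+P[C].$$

For a finite trial, all three events are determined when the strategy chooses to idle, before any coin is drawn. A win for $\mp$ requires $W\cup C$ and a successful lottery. Hence

$$P[\text{win for }\mp]\le(2/3)^{3k+14}\,(P[W]+P[C])\le2\,(2/3)^{3k+14}\,(P[H]+P[C]).$$

The trial fails on $H$, and also if it is infinite. A finite text other than $w$ lies outside some $\mathcal T_a$. With conditional probability at least $3^{-k}$, idling would produce the challenge $a$. In that case the trial fails whether or not the strategy keeps idling. Thus

$$P[\text{fail}]\ge3^{-k}(P[H]+P[C]).$$

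Since $3(2/3)^3<1$ and $2(2/3)^{14}<0.01$, we obtain $P[\text{win for }\mp]\le0.01\,P[\text{fail}]$.

Whether all earlier trials passed is known when a trial begins. Summing over trials and using Lemma 6, the probability of satisfaction is at most

$$0.01\sum_{i\ge1}P[\text{trial }i\text{ is the first to fail}]\le0.01.\qquad∎$$

### 5.3 Sample Bounds

**Theorem 1.** Consider the system of Section 4 under Assumption 1. Let $\varphi$ be the formula (5) built from a checker for a schedule of half-length $j\ge j_0$. For every $g\in\mathcal B$ and $x_0\in X$, we have $p_g^*(\varphi)=1$, and the following hold.

(a) Under $g$, a $\delta$-sound method with $m$ samples returns $\varepsilon<0.99$ with probability at most $2\delta+2m\,2^{-j}$.

(b) For every method with $m$ samples, sound or not, there is $g'\in\mathcal B$ with $\|g'-g\|_\infty\le2^{-j}$ under which, with probability at least $1/2-m\,2^{-j}$, the returned strategy has $p_{g'}^\pi(\varphi)\le0.01$.

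(c) For $0<\delta<1$, some $\delta$-sound method with $2^{O(j)}\log(2/\delta)$ samples always returns $\varepsilon=0$.

In particular, for an absolute constant $C_0$,

$$2^j/10\le m(\varphi,g)\le2^{C_0j}.$$

*Proof.* Lemma 7(a) with $\hat g=g$ gives $p_g^*(\varphi)=1$ throughout $\mathcal B$. Take $g^\pm$ from Lemma 5. By Lemma 1, the output laws under $g$ and $g^\pm$ differ by at most $120\eta m\,2^{-j}\le m\,2^{-j}$. By Lemma 7(b), a strategy that bets $\mp$ satisfies $\varphi$ with probability at most $0.01$ under $g^\pm$.

(a) Consider the event that the returned strategy bets $\mp$ and $\varepsilon<0.99$. By soundness, it has probability at most $\delta$ under $g^\pm$. Its probability under $g$ is thus at most $\delta+m\,2^{-j}$. Add the bounds for the two signs.

(b) Under $g$, one of the bets has probability at least $1/2$. Let $g'$ be the perturbation with the opposite sign.

(c) By (2), $\mathcal B$ contains a finite $\rho/4$-net for $\|\cdot\|_\infty$. Take a grid of $O(\rho^{-2})$ points with covering radius $\rho$ in $X$. Sample every mode $O(\rho^{-2}\log(2/(\rho\delta)))$ times at every grid point, subtract $f$, and average. By Hoeffding's inequality and (2), the piecewise-constant estimate is within $\rho/4$ of $g$ with probability at least $1-\delta$. The closest net element $\hat g$ is then within $\rho$ of $g$. Return the strategy of Lemma 7(a) for $\hat g$, with $\varepsilon=0$. The sample count follows from $\rho=(2K)^{-2j}$. ∎

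The same obstacle prevents classifying initial states against a probability threshold.

**Corollary 1.** In the setting of Theorem 1, suppose a procedure with $m$ samples returns an interval that contains $p_g^*(\mathcal X^2\varphi^+)$ with probability at least $1-\delta$, for every $g\in\mathcal B$. Then, under every $g\in\mathcal B$, the interval contains $[0.01,1]$ with probability at least $1-2\delta-2m\,2^{-j}$.

*Proof.* By Lemma 7, this value is $1$ at $g^+$ and at most $0.01$ at $g^-$. By Lemma 1, the interval misses each of these two values with probability at most $\delta+m\,2^{-j}$ under $g$. ∎

## 6 Case Studies

It remains to construct checkers. We give two, and then compare the results with settings in which far less data suffices.

### 6.1 Formulas with Small Automata

**Theorem 2.** For the system of Section 4 under Assumption 1 and each $j\ge j_0$, there is a formula with a DFA of $O(j)$ states such that $m(\varphi,g)=2^{\Theta(j)}$, uniformly over $g\in\mathcal B$ and $x_0\in X$.

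*Proof.* Take $w=1^j4^j$, $k=0$, and

$$\chi=\mathcal X^N\mathsf i\wedge\bigwedge_{t=1}^N\mathcal X^{t-1}(\neg\mathsf i\wedge\mathsf p_{w_t}).$$

This is a checker whose single set of texts is $\{w\}$. Formula (5) is equivalent to a fixed Boolean combination of formulas that do not depend on $j$ and the formula $\mathcal X^2\mathcal G((\mathsf i\wedge\mathcal X\neg\mathsf i)\to\mathcal X\chi)$. The latter has a DFA with $N+O(1)$ states, which tracks the position in the current text. The product automaton has $O(j)$ states, and Theorem 1 applies. ∎

### 6.2 Short Formulas

**Theorem 3.** For the system of Section 4 under Assumption 1, there are formulas $\varphi_k$ with $|\varphi_k|=O(k)$ and a number $k_0$ such that, for all $k\ge k_0$, $g\in\mathcal B$, and $x_0\in X$,

$$2^{2^{2^k}}\le m(\varphi_k,g)\le2^{2^{2^{k+1}}}.$$

Written without sharing subformulas, $\varphi_k$ has length polynomial in $k$.

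*Proof.* The schedule spells out a counter with $2^k$ bits. Modes $1,2,3$ represent the symbols $0,1,\#$ in phase $0$, and modes $4,5,6$ represent them in phase $1$.

A *block* $(p,a,b,c)$ is the word $\#\,a_1\cdots a_k\,b\,c$ written in phase $p$. Here $a$ is an address, read as an integer, $b$ is a counter bit, and $c$ is a carry. The block is *full* if $a=2^k-1$ and $b=c=1$. For a challenge $a^*$, let $\mathcal T_{a^*}$ consist of the finite sequences of blocks that obey three rules.

- **R1.** The first block has $p=0$, $a=0$, and $c=1$.
- **R2.** A full block of phase $1$ ends the text. Any other block $(p,a,b,c)$ is followed by a block $(p',a',b',c')$ with $a'=a+1\bmod2^k$. The carry $c'$ is $1$ if $a'=0$ and $bc$ otherwise. The phase $p'$ is $1$ after a full block and $p$ otherwise.
- **R3.** The first block with address $a^*$ has $b=0$. Successive blocks with address $a^*$ satisfy $b'=b\oplus c$.

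If R3 holds for every address, each block is determined by the earlier ones. Each group of $2^k$ blocks then holds a binary number, and the next group holds its successor modulo $2^{2^k}$. A full block occurs exactly at overflow. The only text in every $\mathcal T_{a^*}$ therefore counts from $0$ to $2^{2^k}-1$ once in each phase. It is a schedule of half-length

$$j=(k+3)\,2^k\,2^{2^k}.$$

To express the rules, put $\mathsf{sep}=\mathsf p_3\vee\mathsf p_6$ and $\mathsf{one}=\mathsf p_2\vee\mathsf p_5$. Let $\mathsf{first}$ say that a block obeying R1 starts here. Let $\mathsf{step}$ say that a block starts here and is followed by an idle step or a block, as R2 prescribes. Both are Boolean circuits of size $O(k)$ in the formulas $\mathcal X^t\mathsf p_u$ with $t<2(k+3)$, since they only compare bits and increment an address. Define

$$\begin{aligned}
\mathsf{ch}_t&=\neg\mathsf i\ \mathcal U\ (\mathsf i\wedge\mathcal X^{t-1}\mathsf{hd}),&
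\mathsf{sel}&=\mathsf{sep}\wedge\textstyle\bigwedge_{t=1}^k(\mathcal X^t\mathsf{one}\leftrightarrow\mathsf{ch}_t),\\
\mathsf b&=\mathcal X^{k+1}\mathsf{one},&
\mathsf d&=\mathsf b\oplus\mathcal X^{k+2}\mathsf{one},\\
\mathsf n_1&=(\neg\mathsf i\wedge\neg\mathsf{sel})\ \mathcal U\ (\mathsf{sel}\wedge\mathsf b),&
\mathsf n_0&=(\neg\mathsf i\wedge\neg\mathsf{sel})\ \mathcal U\ (\mathsf{sel}\wedge\neg\mathsf b).
\end{aligned}$$

Inside a complete trial, $\mathsf{ch}_t$ equals the $t$-th bit of the challenge. Thus $\mathsf{sel}$ marks the blocks with the challenged address. The formula $\mathsf n_b$ says that the next such block of this trial exists and has counter bit $b$. Set

$$\begin{aligned}
\chi={}&\mathsf{first}\wedge\big((\mathsf{sep}\to\mathsf{step})\ \mathcal U\ \mathsf i\big)\wedge\neg\mathsf n_1\\
&\wedge\Big(\big(\mathsf{sel}\to((\mathsf d\to\neg\mathcal X\mathsf n_0)\wedge(\neg\mathsf d\to\neg\mathcal X\mathsf n_1))\big)\ \mathcal U\ \mathsf i\Big).
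\end{aligned}$$

By induction along the text, the first two conjuncts say that it is a sequence of blocks obeying R1 and R2. Given this, the other two express R3. Hence $\chi$ is a $k$-bit checker.

Let $\varphi_k$ be the resulting formula (5). It has $O(k)$ distinct subformulas, because iterates of $\mathcal X$ are shared. Bit comparison and incrementing have Boolean formulas of polynomial length, so $\varphi_k$ also has polynomial length. Finally, $j\ge2^{2^k}+4$ and $C_0j\le2^{2^{k+1}}$ for large $k$, and Theorem 1 gives both inequalities. ∎

### 6.3 Finite Models, Deadlines, and Gaussian Noise

Three standard arguments show which features the example needs.

*Finite models.* Suppose two Markov chains on $n$ states have the same support and transition probabilities within a factor $1+\gamma$ of each other. Their reachability probabilities differ by at most $(1+\gamma)^{2n}-1$ [9, Theorem 4]. Apply this to memoryless strategies on the product of a fixed finite MDP, with known support, and a DFA with state set $S$. Relative accuracy of order $1/|S|$ certifies any fixed positive error, and $O(|S|^2)$ samples provide it. Theorem 2 therefore has no counterpart for such models.

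*Deadlines.* If the formula must be satisfied within $T$ steps, the coupling of Lemma 1 gives $|p_g^\pi-p_{g'}^\pi|\le60T\|g-g'\|_\infty$ for every strategy. The estimator in Theorem 1(c) then needs only polynomially many samples in $T$, whatever the formula.

*Gaussian noise.* Without truncation, each step leaves $X$ with probability at least some $q>0$. Coupling two paths until they leave $X$ gives

$$|p_g^\pi-p_{g'}^\pi|\le\frac{\|g-g'\|_\infty}{\sigma\sqrt{2\pi}}\sum_{t\ge0}(1-q)^t\le\frac{40}{q}\,\|g-g'\|_\infty .$$

The constant $1/q$ is enormous, but it does not depend on the formula. Thus $m(\varphi,g)$ is bounded over all formulas under Gaussian noise, while truncating that noise makes it grow triply exponentially along $\varphi_k$. Both noise laws belong to the sub-Gaussian class of [1].

## 7 Conclusion

We showed that a nontrivial optimality bound for a partially-known switched system with bounded noise can require data exponential in the automaton and triply exponential in the formula. This happens at every point of an RKHS ball, so it cannot be avoided by excluding exceptional dynamics. A guarantee polynomial in the automaton needs an assumption beyond those of [1], such as a deadline.

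The example is deliberately constructed, and its winning strategies wait for very rare events. Our matching upper bounds concern the formulas constructed here, and we do not claim that three exponentials suffice for all formulas. It remains open whether they do for almost all dynamics, and whether the same lower bound can hold when the known modes are affine.
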